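\documentclass[a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Null controllability of cell division models]{Null Controllability of Size Dependent Cell Division Models: Small Control Windows and Minimal Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study cells which grow, diffuse in a bounded habitat and divide into two equal halves. Sizes are bounded and the vital rates depend on size only. A control of arbitrary sign acts on any open set of positions and any interval of sizes, so that entire lineages may never meet it. When growth is slower than exponential, we prove null controllability and compute the minimal time, both for regular rates with a minimal division size and for power-law rates without one. In the second case the minimal time is the same as in the absence of division. With a minimal division size, we also compute the minimal time for exponential growth, and show that growth which is exponential on only part of the size range can destroy null controllability. Finally, we treat offspring of random size, smaller than their parent, with a control on sterile sizes. Spatial localization is obtained by a Lebeau--Robbiano iteration which does not require controllability in small time.
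\end{abstract}

\maketitle

\begin{center}
Keywords: population dynamics, growth-fragmentation, null controllability, minimal time.

AMS subject classifications: 93B05, 93B07, 92D25.
\end{center}

\section*{Introduction}

Size-structured models of cell populations go back to Bell and Anderson \cite{BA}. In the basic one, a cell of size $s$ grows at speed $g(s)$ and splits at rate $b(s)$ into two cells of size $s/2$. Its long-time behavior has been studied extensively \cite{DHT,P,BDG}.

Null controllability results for populations with a control localized both in space and in the structuring variable \cite{MTZ,MTZ2,SB,S} share one hypothesis: a newborn must cross the control region before it can reproduce. Under this hypothesis, Simpor\'e \cite{S} obtained sufficient control times for two birth laws, one where the size of a newborn is random and one where it equals the size of its parent. That paper interprets the control time by following lineages, argues that the birth kernel influences the minimal time, and names cell dynamics as an application. Mitosis, however, belongs to neither of its two classes.

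We show that for size-triggered mitosis, under the growth conditions stated below, no interception hypothesis is needed. Any window of sizes suffices, and the minimal time is explicit. The first part of the paper treats equal mitosis. The second treats offspring of random size. The third is an appendix containing the technical proofs.

\section{Size dependent population dynamics model with equal mitosis}

\subsection{Presentation of the model, assumptions, and notations}

Let $\Omega$ be a smooth bounded connected open subset of a Euclidean space. Let $L=\operatorname{div}(\mathsf A(x)\nabla\,\cdot\,)$, with $\mathsf A$ smooth, symmetric and positive definite on $\overline\Omega$, and with the conormal Neumann condition. Fix a nonempty open set $\omega\subset\Omega$ and sizes $0\le s_0\le s_1<s_2\le S<\infty$. We consider
\begin{equation}\label{sys}
\begin{cases}
\partial_ty+\partial_s(g(s)y)-Ly+(\mu(s)+b(s))y=\mathcal Fy+\one_{\omega\times(s_1,s_2)}u&\text{in }\Omega\times(s_0,S)\times(0,T),\\
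(gy)|_{s=s_0}=0,\qquad y|_{t=0}=y_0,
\end{cases}
\end{equation}
where $\mu$ is the death rate and
\[
\mathcal Fy(x,s,t)=4b(2s)\,y(x,2s,t)\quad\text{if }2s<S,\qquad \mathcal Fy=0\quad\text{otherwise}.
\]
Cells which reach size $S$ are lost. As in \cite{S}, set
\[
G(s)=\int_{s_0}^s\frac{dr}{g(r)},\qquad S_1^*=G(s_1),\qquad S_2^*=G(S)-G(s_2),
\]
and let $\pi(s)=\exp\big(-\int_{s_0}^s(\mu+b)/g\big)$. We always assume:

\begin{itemize}
\item[\textbf{(H1)}] $g\in C^\infty((0,S])$ is positive and $G(S)<\infty$. The rates $\mu,b$ are nonnegative, and bounded on $(s_0,s)$ for every $s<S$.
\end{itemize}
In this part we also assume one of the following.
\begin{itemize}
\item[\textbf{(H2)}] \emph{Minimal division size.} There is $s_*\in(0,S)$ with $s_*\ge2s_0$ such that $b=0$ on $(s_0,s_*]$ and $b>0$ on $(s_*,S)$. The rates $\mu,b$ are smooth on $(s_0,S)\setminus\{s_*\}$, and $b\pi$ has bounded variation.
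\item[\textbf{(H3)}] \emph{Power laws.} $s_0=0$, $g(s)=g_0s^\nu$ and $b(s)=b_0s^\gamma$, with $g_0,b_0>0$, $\nu<1$, $\gamma\ge0$, and $\mu$ is constant.
\end{itemize}
Under (H2), $b$ may jump at $s_*$, and $\mu,b$ may be unbounded near $S$. Under (H3), cells of every size divide.

The state space is $H=L^2(\Omega\times(s_0,S);g\pi^{-2}dx\,ds)$. It is the usual $L^2$ space if $g,1/g,\mu,b$ are bounded. The system is \emph{null controllable in time $T$} if for every $y_0\in H$ there is $u\in L^2(0,T;H)$ such that $y(T)=0$. Let $T_{\min}$ be the infimum of these times. Null controllability then holds for all $T>T_{\min}$ and fails for all $T<T_{\min}$.

Under (H2), let $N(s)$ be the least integer $j\ge0$ with $2^{-j}s\le s_*$, and put $s^\flat=2^{-N(s)}s$. Thus $s^\flat$ is the first sterile size reached from $s$ by repeated halving. Define
\[
\rho=\inf_{s_1<s<s_2}G(s^\flat),\qquad \rho_S=G(S^\flat).
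\]
Under (H3), set $N=\infty$, $s^\flat=0$ and $\rho=\rho_S=0$.

\subsection{Main results and comments}

\subsubsection{Main results}

\begin{theorem}[Growth slower than exponential]\label{T1}
Assume (H1), and either (H2) with $g(s)<2g(s/2)$ on $[s_*,S]$, or (H3). Then, for every $\omega$ and every window $(s_1,s_2)$,
\[
T_{\min}=\max\big\{S_1^*,\ S_2^*+(\rho-\rho_S)_+\big\}.
\]
In particular, $T_{\min}=\max\{S_1^*,S_2^*\}$ under (H3).
\end{theorem}

\begin{theorem}[Exponential growth]\label{T2}
Assume (H1), (H2) and $g(s)=2g(s/2)$ on $[s_*,S]$, so that the doubling time $h=G(s)-G(s/2)$ is constant there. Then, for every $\omega$ and every window $(s_1,s_2)$,
\[
T_{\min}=\max\big\{h-G(s_2)+G(s_1),\ \min\{\rho,\rho_S\},\ S_2^*+(\rho-\rho_S)_+\big\}.
\]
\end{theorem}

The two growth conditions cannot be merged into $g(s)\le2g(s/2)$.

\begin{proposition}\label{mixed}
Assume (H1), (H2) and $S\le2s_*$. Suppose that, for some $s_3\in(s_*,s_1]$, we have $g(s)=2g(s/2)$ on $[s_*,s_3]$ and $g(s)<2g(s/2)$ on $(s_3,S]$. Then \eqref{sys} is not null controllable in any time.
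\end{proposition}

The control may also be localized in age, as long as the rates depend on size only.

\begin{corollary}\label{age}
Under the assumptions of Theorem \ref{T1} or \ref{T2}, let $0\le a_1<a_2$ and $A\ge a_2+G(S)$. For $a\in(0,A)$ consider
\[
\partial_tp+\partial_ap+\partial_s(gp)-Lp+(\mu+b)p=\one_{\omega\times(a_1,a_2)\times(s_1,s_2)}u,\qquad p|_{a=0}=\mathcal F\int_0^Ap\,da,
\]
with $(gp)|_{s=s_0}=0$. Every initial state in $L^2(0,A;H)$ supported in $\{a\le G(s)\}$ can be steered to zero in any time larger than $T_{\min}+G(S)$.
\end{corollary}

\subsubsection{Comments}

Take $g=b=1$, $\mu=0$ and $s_0=0<s_1$. A lineage whose cells always divide before size $s_1$ never meets the control, and there is no sterile phase. Nevertheless, Theorem \ref{T1} gives the time $\max\{S_1^*,S_2^*\}$ obtained in the appendix of \cite{S} for the Crocco-type equation \emph{without births}.

With a minimal division size, the time depends on the dyadic position of the window and need not be continuous. Take $g=1$, $s_0=0$, $S=1$, $s_*=0.3$ and $s_1=0.28$, so that $\rho_S=0.25$. Then $T_{\min}=1.03-s_2$ for $s_2\le0.3$, whereas $T_{\min}=1-s_2$ for $s_2$ slightly above $0.3$.

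We turn to earlier work. Controllability of age-structured diffusive populations was studied in \cite{AA}, and in \cite{HT} by the Lebeau--Robbiano method, with controls acting at all ages. Maity, Tucsnak and Zuazua \cite{MTZ,MTZ2} localized the control in age, assuming that it starts before fertility. Size was added in \cite{FY,SB,S}. For a model without diffusion, Olive \cite{O} recently found the minimal time for an age-structured equation with integral terms, controlled from an arbitrary band, under the Fattorini--Hautus test. Observability of cell population balances from biomass measurements is considered in \cite{J}. We know of no earlier null controllability theorem for the mitosis equation from an arbitrary size window, even without diffusion. Our results do not contain those of \cite{MTZ,S}, where the rates depend on age.

\subsubsection{The main novelties of the paper}
\begin{itemize}
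\item In Theorems \ref{T1} and \ref{T2} the window is arbitrary. Under (H3), the sterile period required in \cite{S} is absent altogether.
\item The times are proved to be minimal.
\item The usual Lebeau--Robbiano scheme controls low frequencies on shorter and shorter time intervals. This is impossible here, since even the spatially constant mode needs the time $T_{\min}$. We only use that the \emph{observation} can be predicted a short time ahead.
\end{itemize}

\subsubsection{A sketch of the proof}
\begin{itemize}
\item Without diffusion, an adjoint solution is determined by its trace $f$ at the smallest size. This is a Volterra transformation of the kind used in backstepping \cite{KS}.
\item The adjoint equation expresses the solution at size $s/2$ by derivatives of the solution at size $s$. Hence the window also observes its successive halves, losing one derivative at each step. Such eliminations are familiar for underactuated systems \cite{ACO}.
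\item If $g(s)<2g(s/2)$, each generation gains one derivative, which exactly compensates this loss. The gain is a quantitative form of the compactness found by Diekmann, Heijmans and Thieme \cite{DHT}.
\item The same elimination gives a hyperbolic equation for the observation, and so predicts it. An iteration in the spirit of \cite{LR,M} then extends the observation from $\omega$ to $\Omega$. Under (H3) the halving never stops, and an infinite convolution identity closes the argument.
\end{itemize}

\subsubsection{Outline}
Section \ref{semi} describes the adjoint system, and Section \ref{proofs} proves the results above. Section \ref{random} treats random births. Propositions \ref{rep}, \ref{gen}, \ref{trace} and \ref{pred} are proved in the appendix.

\subsection{The semigroup and its adjoint}\label{semi}

We use the variable $\sigma=G(s)$ and write
\[
\ell=G(S),\qquad \sigma_i=G(s_i),\qquad \sigma_*=G(s_*),\qquad I=(\sigma_1,\sigma_2),\qquad N(\sigma)=N(s),\qquad\sigma^\flat=G(s^\flat).
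\]
Where $b>0$, put
\[
\phi(\sigma)=G(s/2),\qquad c(\sigma)=\frac{2b(s)\pi(s)}{\pi(s/2)},
\]
and put $c=0$ elsewhere. Then $\phi'=g(s)/(2g(s/2))$, and $c$ has bounded variation. Under (H3),
\begin{equation}\label{power}
\phi(\sigma)=\theta\sigma,\qquad c(\sigma)=2b_1\sigma^{\gamma_1}\exp\Big(-\int_{\theta\sigma}^\sigma(\mu+b_1\xi^{\gamma_1})\,d\xi\Big),
\end{equation}
with $\theta=2^{\nu-1}<1$, $\gamma_1=\gamma/(1-\nu)$ and $b_1>0$.

The map $y\mapsto w=gy/\pi$ is an isometry from $H$ onto $L^2(\Omega\times(0,\ell))$. It turns \eqref{sys} into
\[
\partial_tw+\partial_\sigma w-Lw=K^*w+\one_{\omega\times I}\,gu/\pi,\qquad w|_{\sigma=0}=0,
\]
where $K$ is the bounded operator
\begin{equation}\label{K}
Kq(\sigma)=\int_{[0,\sigma)}q(\xi)\,\kappa(\sigma,d\xi),\qquad \kappa(\sigma,\cdot)=c(\sigma)\delta_{\phi(\sigma)}.
\end{equation}
The product of the shift and heat semigroups is strongly continuous, so the system is well posed by bounded perturbation. Its adjoint is
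\begin{equation}\label{adj}
\partial_tq-\partial_\sigma q-Lq=Kq,\qquad q|_{\sigma=\ell}=0,\qquad q(0)\in L^2(\Omega\times(0,\ell)).
\end{equation}

Let $(e_n)$ be an orthonormal basis with $-Le_n=\lambda_ne_n$ and $\lambda_n\ge0$. We use the spectral inequality (see \cite{LR}, and \cite[Theorem 1]{BM} for the Neumann condition): for $\Lambda\ge1$,
\begin{equation}\label{spec}
\|v\|_{L^2(\Omega)}\le e^{C\sqrt\Lambda}\|v\|_{L^2(\omega)}\qquad\text{for all }v\in\operatorname{span}\{e_n:\lambda_n\le\Lambda\}.
\end{equation}
Every solution of \eqref{adj} has the form $q=\sum_ne^{-\lambda_nt}z_n(\sigma,t)e_n(x)$, where each $z_n$ is a mild solution of
\begin{equation}\label{scal}
\partial_tz-\partial_\sigma z=Kz\quad\text{in }(0,\ell)\times(0,\infty),\qquad z(\ell,t)=0,\qquad z(\cdot,0)\in L^2(0,\ell).
\end{equation}
We call the solutions of \eqref{scal} \emph{scalar solutions}.

Functions may be complex valued, and functions on a subinterval of $\R$ are extended by zero. The bracket $\langle\cdot,\cdot\rangle$ is bilinear, and $P^*$ is the formal transpose of a differential operator $P$. For a measure $M$, we write $\|M\|$ for its total variation and $\check M$ for its reflection. We set $\widehat M(\tau)=\int e^{-i\tau r}M(dr)$ and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. The norm of $H^m(\R)$ is defined by the Fourier weight $\langle\tau\rangle^m$.

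Call a finite measure $D$ on some interval $[0,d]$ \emph{normalized} if $D(\{0\})=1$. It has a convolution inverse $D^{-1}$, locally finite on $[0,\infty)$, because the Neumann series converges with the weight $e^{-\lambda r}$ for large $\lambda$. For $\eps>0$, truncating this inverse gives
\begin{equation}\label{trunc}
\delta_0=U*D+M,\qquad U=\one_{[0,\eps)}D^{-1},\qquad\supp M\subset[\eps,\eps+d].
\end{equation}
Define measures, indexed by the number $k$ of generations, by
\begin{equation}\label{Dk}
D_\sigma^0=\delta_0,\qquad D_\sigma^k=\int_0^\sigma\!\!\int\delta_{\xi-\xi'}*D_{\xi'}^{k-1}\,\kappa(\xi,d\xi')\,d\xi,\qquad D_\sigma=\sum_{k\ge0}(-1)^kD_\sigma^k.
\end{equation}

\begin{proposition}\label{rep}
Each $D_\sigma$ is normalized and supported in $[0,\sigma]$, and $\|D_\sigma-\delta_0\|\le C\sigma$. A scalar solution has a trace $f=z(0,\cdot)$, which satisfies $\|f\|_{L^2(T,R)}\le C_R\|z(\cdot,T)\|_{L^2}$ for $0\le T<R$, and
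\begin{equation}\label{flat}
z(\sigma,t)=(D_\sigma*f)(t+\sigma),\qquad D_\ell*f=0\ \text{ on }(\ell,\infty).
\end{equation}
Conversely, for every locally bounded Borel function $f_0$ on $[0,\infty)$, the function
\[
\mathcal Ef_0=f_0-D_\ell^{-1}*\big(\one_{(\ell,\infty)}\,(D_\ell*f_0)\big)
\]
is the trace of a scalar solution.
\end{proposition}

\begin{proposition}\label{gen}
Under the assumptions of Theorem \ref{T1} or \ref{T2}:
\begin{enumerate}
\item[(i)] $D^k_\sigma=0$ for $k>N(\sigma)$, and $\max\supp D^k_\sigma=\sigma-\phi^k(\sigma)$ for $k\le N(\sigma)$. Hence $\supp D_\sigma\subset[0,\sigma-\sigma^\flat]$. Under (H2), $\max\supp D_\ell=\ell-\rho_S$.
\item[(ii)] In the case of Theorem \ref{T1}, the Fourier transforms of $D_\sigma^k$ and of $\sum_{i\ge k}(-1)^iD_\sigma^i$ are bounded by $C_k\langle\tau\rangle^{-k}$, uniformly in $\sigma$.
\end{enumerate}
\end{proposition}

In the case of Theorem \ref{T2} we have $\phi(\sigma)=\sigma-h$, so $D_\sigma^k$ is a multiple of $\delta_{kh}$. The last atom of $D_\ell$ is at $N(\ell)h=\ell-\rho_S$. Thus \eqref{flat} gives constants $d_k$ such that
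\begin{equation}\label{back}
f(r)=\sum_{k=1}^{N(\ell)}d_k\,f(r+kh)\qquad\text{for a.e. }r>\rho_S.
\end{equation}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}\label{proofs}

Let $T^*$ denote the value of $T_{\min}$ claimed in the theorem under consideration.

\subsubsection{An observability inequality}

By duality \cite[Theorem 11.2.1]{TW}, null controllability in time $T$ is equivalent to the inequality
\begin{equation}\label{obs}
\|q(T)\|_{L^2(\Omega\times(0,\ell))}\le C\|q\|_{L^2(\omega\times I\times(0,T))}
\end{equation}
for all solutions of \eqref{adj}. We prove it for $T>T^*$ and disprove it for $T<T^*$.

\subsubsection{Necessary propositions for the proof of the observability inequality}

Under (H2), let $I'$ be $I$ with the finitely many points $G(2^js_*)$, $j\ge0$, removed. Under (H3), let $I'=I$. On each component of $I'$ the function $N$ is constant, and $c\circ\phi^j$ is smooth and positive for $j<N$. On such a component set
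\[
Y_j=\partial_t-\frac1{(\phi^j)'(\sigma)}\partial_\sigma,\qquad P_0=1,\qquad P_{j+1}=\frac1{c(\phi^j(\sigma))}Y_jP_j .
\]
Pulling back \eqref{scal} by $\phi^j$ gives, in the sense of distributions,
\begin{equation}\label{ladder}
z(\phi^j(\sigma),t)=P_jz(\sigma,t)\quad(j\le N),\qquad Y_NP_Nz=0\quad\text{if }N<\infty.
\end{equation}
Introduce the open sets
\[
W_j=\{\phi^j(\sigma):\sigma\in I',\ N(\sigma)\ge j\},\qquad W=\bigcup_jW_j,
\]
and put $r_j=\inf W_j$, with $\inf\emptyset=\infty$. The definitions give
\begin{equation}\label{W}
r_0=\sigma_1,\qquad\inf_jr_j=\rho,\qquad\sigma^\flat\ge\rho\ \text{ on }W,\qquad\phi^k(\sigma)\in W_{j+k}\ \text{ if }\sigma\in W_j,\ k\le N(\sigma).
\end{equation}

A \emph{density on $W_j$} is a nonnegative $\chi\in C_c^\infty(W_j)$ with integral one. Put $D_\chi=\int\chi(\sigma)D_\sigma\,d\sigma$, which is normalized, and define $D_\chi^k$ in the same way. For a test function $\psi$ supported to the right of $\supp\chi$, \eqref{flat} and \eqref{ladder} give
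\begin{equation}\label{test}
\langle D_\chi*f,\psi\rangle=\iint z\;P_j^*\Big[(\phi^j)'(\sigma)\,\chi(\phi^j(\sigma))\,\psi(t+\phi^j(\sigma))\Big]d\sigma\,dt .
\end{equation}
The right side involves $z$ only at sizes in $I'$.

Under (H2), halving eventually reaches sterile sizes, where $D_\chi=\delta_0$, and \eqref{test} then estimates $f$ itself. Under (H3) we use the following substitute.

\begin{proposition}\label{trace}
Assume (H3), and let $J\subset I$ be a compact interval with nonempty interior. There are positive constants $C,C_1,c_1,j_0$ such that, for all integers $j\ge j_0$, all $C_1\theta^j<\alpha<\alpha'$, all $\psi\in C_c^\infty(\alpha,\alpha')$ and all scalar solutions,
\[
|\langle f,\psi\rangle|\le e^{Cj^2}\|\psi\|_{H^j}\,\|z\|_{L^2(J\times(\alpha-C_1\theta^j,\ \alpha'-c_1\theta^j))}.
\]
\end{proposition}

The next proposition bounds the observation by its own recent past. We write $J^\eta$ for the closed $\eta$-neighborhood of $J$.

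\begin{proposition}\label{pred}
Let $J\subset I'$ be a compact interval with nonempty interior. There are $C>0$ and $\eta_0\in(0,1/e)$, with $J^{2\eta_0}\subset I'$, such that the following holds. For each $\delta\in(0,\eta_0]$ there is $\delta'\in[\delta^C,\delta]$ such that
\[
\|z\|_{L^2(J^\eta\times(t_0+\delta',\,t_0+2\delta'))}\le\Gamma(\delta)\,\|z\|_{L^2(J^{\eta+\delta}\times(t_0-\delta,\,t_0))},\qquad\Gamma(\delta)=\exp\exp(C\log^2\delta),
\]
for all $\eta\in[0,\eta_0]$, all $t_0>\delta$ and all scalar solutions.
\end{proposition}

This is enough to remove the spatial localization.

\begin{proposition}\label{space}
For every $T>0$ and every compact set $\mathcal K\subset I'\times(0,T)$, there is $C$ such that the solutions of \eqref{adj} satisfy
\[
\|q\|_{L^2(\Omega\times\mathcal K)}\le C\|q\|_{L^2(\omega\times I\times(0,T))}.
\]
\end{proposition}

\begin{proof}
We may assume $\mathcal K\subset J\times(t_1,T)$, with $J$ as in Proposition \ref{pred} and $t_1>0$. Fix $0<\eps<\min\{\eta_0/2,t_1/6\}$. For $k\ge1$ put
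\[
\delta_k=\eps/k^2,\qquad\eta_k=\delta_1+\dots+\delta_{k-1}<2\eps,\qquad\mathcal R_k=J^{\eta_k}\times(t_1-2\eta_k,T),\qquad E_k=\|q\|_{L^2(\Omega\times\mathcal R_k)}.
\]
Up to finitely many points, $(t_1-2\eta_k,T)$ is covered by at most $1+T/\delta_k'$ intervals $(t_0+\delta_k',t_0+2\delta_k')$ with $t_1-2\eta_k\le t_0+\delta_k'<T$. For each of them, $J^{\eta_k+\delta_k}\times(t_0-\delta_k,t_0)\subset\mathcal R_{k+1}$. The two rectangles in Proposition \ref{pred} are separated in time by $\delta_k'$. Hence $q_n=e^{-\lambda_nt}z_n$ satisfies
\[
\|q_n\|_{L^2(\mathcal R_k)}\le(1+T/\delta_k')\,\Gamma(\delta_k)\,e^{-\lambda_n\delta_k'}\|q_n\|_{L^2(\mathcal R_{k+1})}.
\]

Let $q^{>}$ be the part of $q$ with $\lambda_n>4^k$, and let $O=\|q\|_{L^2(\omega\times I\times(0,T))}$. Apply \eqref{spec} to $q-q^>$ at almost every point of $\mathcal R_k$, and sum the squares of the last inequality over $\lambda_n>4^k$. This gives
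\[
E_k\le e^{C2^k}\big(O+\|q^>\|_{L^2(\Omega\times\mathcal R_k)}\big)\le e^{C2^k}O+\eps_kE_{k+1},\qquad
\eps_k=e^{C2^k}(1+T/\delta_k')\,\Gamma(\delta_k)\,e^{-4^k\delta_k'}.
\]
Now $\delta_k'\ge(\eps/k^2)^C$ and $\log\Gamma(\delta_k)=\exp(O(\log^2k))$. Therefore $\eps_k\le e^{-3^k}$ for large $k$. The sequence $E_k$ is bounded by $\|q\|_{L^2(\Omega\times(0,\ell)\times(0,T))}$, so iteration yields
\[
E_1\le O\sum_{k\ge1}\eps_1\cdots\eps_{k-1}\,e^{C2^k},
\]
and the series converges.
\end{proof}

It remains to observe the scalar equation in the optimal time.

\begin{proposition}\label{size}
If $T>T^*$, there are a compact set $\mathcal K\subset I'\times(0,T)$ and a constant $C$ such that $\|z(\cdot,T)\|_{L^2(0,\ell)}\le C\|z\|_{L^2(\mathcal K)}$ for all scalar solutions.
\end{proposition}

\begin{proof}
Let $F$ be $f$, or its convolution with a fixed measure, and let $m\ge0$ be an integer. Say that $F$ is \emph{observed to order $m$} at $r>0$ if there are a neighborhood $V$ of $r$, a compact set $\mathcal K\subset I'\times(0,T)$ and a constant $C$ such that
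\[
|\langle F,\psi\rangle|\le C\|\psi\|_{H^m}\|z\|_{L^2(\mathcal K)}
\]
for all $\psi\in C_c^\infty(V)$ and all scalar solutions. Say that it is \emph{observed} if this holds for some $m$. These are open conditions on $r$. Near a compact set of such points, a partition of unity gives a single estimate. We use three rules.

\begin{itemize}
\item[(O1)] If $\chi$ is a density on $W_j$ and $r-\supp\chi\subset(0,T)$, then $D_\chi*f$ is observed to order $j$ at $r$. This follows from \eqref{test}. In the case of Theorem \ref{T2} the order is $0$, because every $Y_i$ equals $\partial_t-\partial_\sigma$ and annihilates $\psi(t+\phi^j(\sigma))$.
\item[(O2)] Let $M$ be a compactly supported finite measure with $|\widehat M|\le C\langle\tau\rangle^{-k}$, $k\ge0$. If $f$ is observed to order $m+k$ on $r-\supp M$, then $M*f$ is observed to order $m$ at $r$. Indeed, $\|\check M*\psi\|_{H^{m+k}}\le C\|\psi\|_{H^m}$.
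\item[(O3)] Let $D$ be normalized and supported in $[0,d]$, $d>0$. If $D*f$ is observed at $R$ and $f$ is observed on $[R-d,R)$, then $f$ is observed at $R$. If the orders in the hypothesis are $0$, so is the order in the conclusion. To see this, use \eqref{trunc} with small $\eps$ to write $f=U*(D*f)+M*f$, and apply (O2) with $k=0$ to both terms.
\end{itemize}

\textbf{Step 1: $f$ is observed on $(\rho,\infty)$.}
First let $\rho<r<\rho+T$. Under (H2), $W$ contains a point $\sigma<\min\{r,\sigma_*\}$, and $0<r-\sigma<T$. Apply (O1) with $\chi$ concentrated near $\sigma$, for which $D_\chi=\delta_0$. Under (H3), apply Proposition \ref{trace} with $j$ large.

Suppose the claim fails, and let $R\ge\rho+T$ be the first point of $(\rho,\infty)$ where $f$ is not observed.

If $R<\sigma_2+T$, then $(R-T,R)$ meets $W$. This is clear if $R>\sigma_1$, which is automatic in Theorem \ref{T1}. Otherwise we are in the case of Theorem \ref{T2}, and $\sigma_*-h\le\rho<\sigma_1$. On $(\rho,\sigma_1)$ the set $W$ then agrees with $I+h\mathbb Z$ up to finitely many points, and its gaps have length at most $(h-|I|)_+<T$. In both cases we can choose a density $\chi$ on some $W_j$ with support in $(R-T,R)$. By Proposition \ref{gen} and \eqref{W}, $D_\chi$ is supported in $[0,d]$ with $d=\max\supp\chi-\rho$. Since $R-d>\rho$, (O1) and (O3) show that $f$ is observed at $R$.

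If $R\ge\sigma_2+T$, then $R>\ell$, so $D_\ell*f=0$ near $R$. Also $R-(\ell-\rho_S)\ge T-S_2^*+\rho_S>\rho$. Again (O3) shows that $f$ is observed at $R$. Both cases are contradictory, and the claim follows.

In the case of Theorem \ref{T2}, all these orders are $0$. By \eqref{back}, $f$ is then observed to order $0$ on $(\min\{\rho,\rho_S\},\infty)$, and we pass to Step 3.

\textbf{Step 2: recovery of the lost derivatives in Theorem \ref{T1}.}
Fix $0<\eps<T-T^*$ and put $R_0=T+\ell$. By Step 1, $f$ is observed to some order $m\ge1$ on $[\rho+\eps,R_0]$. We prove the following by descending induction on $l$:
\begin{equation}\label{ind}
\text{for every }j\ge0,\quad f\text{ is observed to order }\max\{j,l\}\text{ on }(r_j+\eps,R_0].
\end{equation}
It holds for $l=m$, since $r_j\ge\rho$. Assume it for some $l\ge1$, and let $r\in(r_j+\eps,R_0]$. We may take $j$ minimal with this property.

\emph{Case $r<\sigma_2+T$.} There is a density $\chi$ on $W_j$ with $r-\supp\chi\subset(\eps,T)$. For $j=0$ this holds because $r\in I+(\eps,T)$. For $j\ge1$, minimality gives $r\le\sigma_1+\eps<T$, and we concentrate $\chi$ close to $r_j$. Write
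\begin{equation}\label{split}
f=D_\chi*f-\sum_{k=1}^{m-1}(-1)^kD_\chi^k*f-\Big(\sum_{k\ge m}(-1)^kD_\chi^k\Big)*f.
\end{equation}
The first term is observed to order $j$ at $r$. By Proposition \ref{gen}(i) and \eqref{W}, the set $r-\supp D_\chi^k$ lies in $(r_{j+k}+\eps,r]$. There $f$ is observed to order
\[
\max\{j+k,l\}\le\max\{j,l-1\}+k.
\]
By (O2) and Proposition \ref{gen}(ii), each term of the finite sum is observed to order $\max\{j,l-1\}$ at $r$. The last term involves $f$ only on $(\rho+\eps,r]$ and gains $m$ derivatives, so it is observed to order $0$.

\emph{Case $r\ge\sigma_2+T$.} Here $j=0$, and $t=r-\ell$ satisfies $t>\eps+(\rho-\rho_S)_+$. Use \eqref{split} with $D_\ell$ in place of $D_\chi$. The first term vanishes near $r$. For $1\le k\le N(\ell)$ we have $r-\supp D_\ell^k\subset[t+\phi^k(\ell),r]$, and we claim that
\[
t+\phi^k(\ell)>r_i+\eps\quad\text{for some }i\le k.
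\]
If $W_k\ne\emptyset$, take $i=k$, since $\phi^k(\ell)\ge r_k$. Otherwise $\rho=r_i$ for some $i<k$, and $t+\phi^k(\ell)\ge t+\rho_S>\rho+\eps$. As $\max\{i,l\}\le l-1+k$, the $k$th term is observed to order $l-1$. The last term involves $f$ only on $[t+\rho_S,r]\subset(\rho+\eps,r]$, so it is observed to order $0$.

This proves \eqref{ind} for $l-1$. Taking finally $l=j=0$, we find that $f$ is observed to order $0$ on $(\sigma_1+\eps,T+\ell]$.

\textbf{Step 3: the final state.}
In both theorems, $f$ is observed to order $0$ on $[T-\eps',T+\ell]$ for some $\eps'>0$. Local boundedness of the semigroup and \eqref{flat} give
\[
\|z(\cdot,T)\|^2\le C\int_{T-\eps'}^T\|z(\cdot,t)\|^2dt\le C\|f\|^2_{L^2(T-\eps',T+\ell)}\le C\|z\|^2_{L^2(\mathcal K)}.\qedhere
\]
\end{proof}

\subsubsection{Proof of the observability inequality for $T>T^*$}

Proposition \ref{size} gives
\[
\|q(T)\|^2=\sum_ne^{-2\lambda_nT}\|z_n(\cdot,T)\|^2\le C\sum_n\|e^{-\lambda_nt}z_n\|^2_{L^2(\mathcal K)}=C\|q\|^2_{L^2(\Omega\times\mathcal K)}.
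\]
Proposition \ref{space} then yields \eqref{obs}.\qed

\subsubsection{Failure of the observability inequality for $T<T^*$}\label{lower}

Assume \eqref{obs}, and apply it to solutions independent of $x$. By Propositions \ref{rep} and \ref{gen}(i), for every $R>T$,
\begin{equation}\label{nec}
\|f\|_{L^2(T,R)}\le C_R\|z\|_{L^2(I\times(0,T))}\le C_R'\|f\|_{L^2(\rho,\sigma_2+T)}.
\end{equation}
If $T<T^*$, one of the following cases occurs. Each contradicts \eqref{nec}.

\smallskip
(a) \emph{$T<S_2^*$.} The trace $f=\mathcal E\one_{(\sigma_2+T,\ell)}$ vanishes on $(0,\sigma_2+T)$ and equals $1$ on $(\sigma_2+T,\ell)$.

\smallskip
(b) \emph{$S_2^*\le T<S_2^*+\rho-\rho_S$.} This cannot occur under (H3), so $\max\supp D_\ell=\ell-\rho_S$. Put $\ell'=\ell+\rho-\rho_S$, so that $\ell\le\sigma_2+T<\ell'$. For $f_0\in L^2(\rho_S,\rho)$, the function $D_\ell*f_0$ vanishes beyond $\ell'$. We claim that the bounded map
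\[
\Psi:L^2(\rho_S,\rho)\to L^2(\ell,\ell'),\qquad \Psi f_0=\one_{(\ell,\infty)}\,(D_\ell*f_0),
\]
has dense range. If $\varphi\ne0$ annihilates the range, then $\check D_\ell*\varphi$ vanishes on $(\rho_S,\rho)$, and hence on $(-\infty,\rho)$. Titchmarsh's theorem \cite[Theorem 4.3.3]{H} says that the left endpoints of the supports of compactly supported distributions add under convolution. It gives
\[
\min\supp(\check D_\ell*\varphi)=\min\supp\varphi-(\ell-\rho_S)<\rho,
\]
which is impossible. This proves the claim.

Choose bounded $f_{0,n}$ with $\Psi f_{0,n}\to\one_{(\sigma_2+T,\ell')}$. Then $\mathcal Ef_{0,n}\to-D_\ell^{-1}*\one_{(\sigma_2+T,\ell')}$ in $L^2(\rho,\ell')$. The limit vanishes on $(\rho,\sigma_2+T)$, but not on $(\sigma_2+T,\ell')$.

\smallskip
(c) \emph{Theorem \ref{T1}, $T<S_1^*$.} Let $f_{0,n}(r)=e^{inr}\psi(r)$ with $0\ne\psi\in C_c^\infty(T,\sigma_1)$. By Proposition \ref{gen}(ii), $(D_\sigma-\delta_0)*f_{0,n}\to0$ in $L^2(\R)$, uniformly in $\sigma$. Hence $\mathcal Ef_{0,n}-f_{0,n}\to0$ in $L^2$ on bounded intervals. Since $f_{0,n}(t+\sigma)=0$ for $\sigma\in I$, the corresponding solutions tend to $0$ in $L^2(I\times(0,T))$. Their traces have constant nonzero norm on $(T,\sigma_1)$.

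\smallskip
(d) \emph{Theorem \ref{T2}, $T<\min\{\rho,\rho_S\}$.} The function $f=\one_{(T,\min\{\rho,\rho_S\})}$ satisfies $\mathcal Ef=f$ and vanishes on $(\rho,\infty)$.

\smallskip
(e) \emph{Theorem \ref{T2}, $T<h-|I|$.} Let $V=(\sigma_2+T,\sigma_1+h)+h\mathbb Z$ and $f=\mathcal E\one_{V\cap(\rho_S,\ell)}$. This trace is nonzero on $(\rho_S,\ell)$, because $\ell-\rho_S\ge h$. The measures $D_\sigma$ and $D_\ell^{-1}$ are carried by $h\mathbb Z$. Hence $z(\sigma,t)=0$ when $t+\sigma\notin V$, and in particular on $I\times(0,T)$. By \eqref{nec}, $f=0$ on $(T,\infty)$. Then \eqref{back} forces $f=0$ on $(\rho_S,\infty)$.

\smallskip
This completes the proof of Theorems \ref{T1} and \ref{T2}.\qed

\subsubsection{Proof of Proposition \ref{mixed} and Corollary \ref{age}}

\begin{proof}[Proof of Proposition \ref{mixed}]
Since $S\le2s_*$, we have $D_\sigma^k=0$ for $k\ge2$. The function $\xi-\phi(\xi)$ equals a constant $h>0$ on $[\sigma_*,\sigma_3]$, where $\sigma_3=G(s_3)$, and has positive derivative beyond $\sigma_3$. Thus, for $\sigma\ge\sigma_3$,
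\[
D_\sigma=\delta_0-c_0\delta_h-k_\sigma,\qquad c_0=\int_{\sigma_*}^{\sigma_3}c>0,\qquad k_\sigma\in L^1(0,\sigma).
\]
Choose $\zeta_n\in\mathbb C$ with $e^{\zeta_nh}=c_0$ and $\operatorname{Im}\zeta_n\to\infty$, and let $f_{0,n}(r)=e^{\zeta_nr}$. For $r>\sigma\ge\sigma_3$,
\[
(D_\sigma*f_{0,n})(r)=-e^{\zeta_nr}\int e^{-\zeta_n\xi}k_\sigma(\xi)\,d\xi .
\]
This is locally bounded uniformly in $n$, and tends to zero by the Riemann--Lebesgue lemma. Hence $\mathcal Ef_{0,n}-f_{0,n}\to0$ in $L^2$ on bounded intervals, and the corresponding solutions tend to $0$ in $L^2(I\times(0,T))$. But $|f_{0,n}(r)|=c_0^{r/h}$. So the first inequality in \eqref{nec}, which uses only \eqref{obs} and Proposition \ref{rep}, fails for every $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{age}]
The quantity $a-G(s)$ is constant along characteristics. It is at most $a_2$ for the initial cells, the newborns and the control. So no mass reaches age $A$, and $y=\int_0^Ap\,da$ solves \eqref{sys} with control $\int_{a_1}^{a_2}u\,da$. Let $T>T_{\min}$, take a null control for $y$ in time $T$, divide it by $a_2-a_1$, and extend it by zero for $t>T$. Then $y=0$ for $t\ge T$, so births cease. By time $T+G(S)$, every remaining cohort has reached size $S$.
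\end{proof}

\section{Model with probabilistic birth}\label{random}

\subsection{Presentation of the model}

We keep \eqref{sys}, but now a parent of size $\hat s$ has offspring of random size $s<\hat s$:
\[
\mathcal Fy(x,s,t)=\int_s^S\beta(\hat s,s)\,y(x,\hat s,t)\,d\hat s .
\]
In place of (H2) or (H3) we assume:
\begin{itemize}
\item[\textbf{(H4)}] $g,1/g,\mu,b$ are bounded on $(s_0,S)$. The kernel $\beta\ge0$ is bounded and measurable, and vanishes for $\hat s\le s_*$, for some $s_*\in(s_0,S)$.
\end{itemize}

\subsection{Main result and comments}

\begin{theorem}\label{T3}
Assume (H1), (H4) and $s_2\le s_*$. Then $T_{\min}\le S_1^*+S_2^*$. Equality holds if $\beta$ is bounded below by a positive constant near $(\hat s,s)=(S,s_0)$.
\end{theorem}

Here the window must be sterile. It may still be arbitrarily small, and offspring born above it never meet it. For a sterile window, Theorem \ref{T1} gives the time $\max\{S_1^*,S_2^*+(S_1^*-\rho_S)_+\}$, which is strictly smaller than $S_1^*+S_2^*$ whenever $s_1>s_0$. So in this class of models the birth kernel changes the minimal time itself, as the comparison of sufficient times in \cite{S} suggested.

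\subsection{Proof of Theorem \ref{T3}}

The change of variables of Section \ref{semi} leads to \eqref{adj}. The kernel $\kappa$ in \eqref{K} now has the bounded density $\beta(\hat s,s)g(s)\pi(\hat s)/\pi(s)$ at $(G(\hat s),G(s))$. The proof of Proposition \ref{rep} covers this kernel.

On $I$ we have $Y_0z=0$ and $D_\sigma=\delta_0$. So $z$ is constant along characteristics in the window, which gives Proposition \ref{pred} with $I'=I$ and $\delta'=\delta/4$. Proposition \ref{space} follows. Also $z(\sigma,t)=f(t+\sigma)$ on $I$, so $f$ is observed to order $0$ on $(\sigma_1,\sigma_2+T)$. If $T>S_1^*+S_2^*$, this interval is longer than $\ell$. Rule (O3) with $D=D_\ell$ and $d=\ell$ extends the observation to $(\sigma_1,\infty)$. Step 3 of the proof of Proposition \ref{size} applies, and \eqref{obs} follows as before.

For the lower bound we show that $\max\supp D_\ell=\ell$. By \eqref{Dk}, $D_\ell^k$ is the image of a measure with density at most $C^k$ on
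\[
\ell>\xi_1>\xi_1'>\xi_2>\dots>\xi_k>\xi_k'>0
\]
under the map $\sum_i(\xi_i-\xi_i')$. This sum exceeds $\ell-\eps$ exactly when the $k+1$ gaps $\ell-\xi_1,\ \xi_1'-\xi_2,\dots,\xi_k'$ have total length less than $\eps$. Take these gaps and $k-1$ of the differences $\xi_i-\xi_i'$ as coordinates. This gives
\[
D_\ell^k\big((\ell-\eps,\ell]\big)\le\frac{C^k\eps^{k+1}\ell^{k-1}}{(k+1)!\,(k-1)!}.
\]
For small $\eps$, the lower bound on $\beta$ gives $D_\ell^1((\ell-\eps,\ell])\ge c'\eps^2$ with $c'>0$, while the terms $k\ge2$ contribute $O(\eps^3)$. Hence $\ell\in\supp D_\ell$. Cases (a) and (b) of Section \ref{lower} now apply with $\rho=\sigma_1$ and $\rho_S=0$. They exclude every $T<S_1^*+S_2^*$.\qed

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{rep}]
We use only that $K$ is bounded on $L^2$, and that $\kappa(\sigma,\cdot)$ is a nonnegative measure on $[0,\sigma)$ of mass at most $C$. By induction, for $k\ge1$ the measure $D_\sigma^k$ is nonnegative, is carried by $(0,\sigma]$, and has mass at most $(C\sigma)^k/k!$. This gives the assertions on $D_\sigma$.

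For a scalar solution put $Z(\sigma,r)=z(\sigma,r-\sigma)$. For almost every $r$, Duhamel's formula says that $Z(\cdot,r)$ is absolutely continuous, with derivative $-(Kz)(\sigma,r-\sigma)$, and that $Z(\ell,r)=0$ if $r>\ell$. In particular, for $r>T$,
\[
f(r)=\one_{\{r-T<\ell\}}\,z(r-T,T)+\int_0^{\min\{\ell,r-T\}}(Kz)(\xi,r-\xi)\,d\xi ,
\]
which gives the bound on $f$. Moreover, for $r>\sigma$,
\begin{equation}\label{volt}
Z(\sigma,r)=f(r)-\int_0^\sigma\!\!\int Z(\xi',r-\xi+\xi')\,\kappa(\xi,d\xi')\,d\xi .
\end{equation}
By \eqref{Dk}, $D_\sigma*f$ solves the same equation. Gronwall's lemma, applied to the norm $\sup_{\xi\le\sigma}\|\cdot\|_{L^2(\xi,R)}$ of the difference, shows that the two solutions agree. This proves \eqref{flat}.

Conversely, $f=\mathcal Ef_0$ is locally bounded and satisfies $D_\ell*f=0$ on $(\ell,\infty)$. So $Z=D_\sigma*f$ is a locally bounded solution of \eqref{volt} which vanishes at $\sigma=\ell$. Integrating along characteristics shows that $z(\sigma,t)=Z(\sigma,t+\sigma)$ satisfies Duhamel's formula with a bounded initial datum.
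\end{proof}

\begin{proof}[Proof of Proposition \ref{gen}]
Here \eqref{Dk} reads
\[
D_\sigma^k=\int_0^\sigma c(\xi)\,\delta_{\xi-\phi(\xi)}*D^{k-1}_{\phi(\xi)}\,d\xi .
\]

(i) By induction, the integrand is nonzero exactly when $N(\xi)\ge k$. This condition defines an interval open on the left, and there the support of the integrand has maximum $\xi-\phi^k(\xi)$. This function is continuous and nondecreasing, because $\phi'\le1$. As the integrand is nonnegative, the assertions on $D_\sigma^k$ follow. Under (H2), only the term $k=N(\ell)$ of $D_\ell$ has mass near $\ell-\rho_S$.

(ii) Under (H2), extend $\phi$ from $[\sigma_*,\ell]$ to a smooth function on $\R$ with $0<\phi'<1$. Let $\|a\|_{BV}=\sup|a|+\operatorname{Var}a$ on $[0,\ell]$, and put $\Phi_j(\xi)=\xi-\phi^j(\xi)$. The norms $\|1/\Phi_j'\|_{BV}$ are uniformly bounded for the indices $j\ge1$ that we need. Indeed, under (H2) there are finitely many, and under (H3) we have $\Phi_j'=1-\theta^j$. We claim that, for real $\tau\ne0$,
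\[
\widehat{D_\sigma^k}(\tau)=(i\tau)^{-k}\sum_{j=0}^ka_{k,j}(\sigma,\tau)\,e^{-i\tau\Phi_j(\sigma)},\qquad\sum_{j=0}^k\|a_{k,j}(\cdot,\tau)\|_{BV}\le C^k .
\]
This holds for $k=0$. Assume it for $k-1$, and put $a=c\,(a_{k-1,j}\circ\phi)/\Phi_{j+1}'$. Since $\phi$ is monotone, $\|a\|_{BV}\le C\|a_{k-1,j}\|_{BV}$. Take $a$ right-continuous and zero on $(-\infty,0)$. The contribution of the index $j$ to $(i\tau)^{k-1}\widehat{D^k_\sigma}$ is
\[
\int_0^\sigma a\,\Phi_{j+1}'\,e^{-i\tau\Phi_{j+1}}\,d\xi=\frac1{i\tau}\Big(-a(\sigma)e^{-i\tau\Phi_{j+1}(\sigma)}+\int_{[0,\sigma]}e^{-i\tau\Phi_{j+1}}\,da\Big).
\]
As a function of $\sigma$, the last integral has $BV$ norm at most $2\|a\|_{BV}$. We include it in $a_{k,0}$, and set $a_{k,j+1}=-a$. This proves the claim.

Thus $|\widehat{D_\sigma^k}(\tau)|\le(C/|\tau|)^k$. For $|\tau|\ge2C$ we sum a geometric series. For the remaining $\tau$ we use the bound on the masses.
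\end{proof}

\textbf{Coefficient bounds under (H3).} Fix a compact interval in $(0,\ell)$. By \eqref{power}, the functions $c(\theta^l\sigma)^{\pm1}$ are holomorphic and bounded by $C^{l+1}$ on a fixed complex neighborhood of it. The fields $Y_l=\partial_t-\theta^{-l}\partial_\sigma$ have constant coefficients. By Cauchy's estimates and Leibniz's rule, for $j\ge1$,
\begin{equation}\label{coef}
P_j^*=(-1)^j\,\Theta_j^{-1}\,(Y_0\cdots Y_{j-1}+Q_j),\qquad\Theta_j(\sigma)=\prod_{l<j}c(\theta^l\sigma).
\end{equation}
Here $Q_j$ has order at most $j-1$, and its coefficients and $\Theta_j^{\pm1}$ are bounded by $e^{Cj^2}$ on the interval. In the rest of the appendix, cutoff functions are rescalings of fixed Gevrey functions, whose $m$th derivatives are bounded by $C^{m+1}(m!)^2$.

\begin{proof}[Proof of Proposition \ref{trace}]
Fix a Gevrey density $\chi$ supported in $J$, and put
\[
B_i=\int\chi(\sigma)D_{\theta^i\sigma}\,d\sigma,\qquad k_i=\delta_0-B_i .
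\]
By Propositions \ref{rep} and \ref{gen},
\[
\supp k_i\subset[0,\ell\theta^i],\qquad\|k_i\|\le C_0\theta^i,\qquad|\widehat{k_i}(\tau)|\le C_0\langle\tau\rangle^{-1}.
\]
Let $i\ge1$ and $\varphi\in C_c^\infty(\ell\theta^i,\infty)$. As in \eqref{test}, $\langle B_i*f,\varphi\rangle=\langle z,P_i^*[\chi(\sigma)\varphi(t+\theta^i\sigma)]\rangle$. Hence \eqref{coef} gives
\begin{equation}\label{Bi}
|\langle B_i*f,\varphi\rangle|\le e^{C_2i^2}\|\varphi\|_{H^i}\,\|z\|_{L^2(\{\sigma\in J,\ t+\theta^i\sigma\in\supp\varphi\})}.
\end{equation}
Choose $j_0\ge1$ so that $C_0\theta^i\le\min\{1/2,\theta^{i/2}\}$ for $i\ge j_0$. Then choose an integer $n$ so large that
\[
C_0\,\theta^{(n-1)i/2}\le\tfrac12e^{-C_2(2i+1)}\qquad\text{for all }i\ge j_0 .
\]
The $n$th convolution power of $k_i$ then satisfies
\begin{equation}\label{kn}
|\widehat{k_i^{*n}}(\tau)|\le\tfrac12e^{-C_2(2i+1)}\langle\tau\rangle^{-1}.
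\end{equation}

Let $j\ge j_0$. By \eqref{trunc} with $\eps=\theta^j$, we have $\delta_0=U*B_j+M_j$, where
\[
\supp U\subset[0,\theta^j],\qquad\supp M_j\subset[\theta^j,(1+\ell)\theta^j],\qquad\|U\|\le2,\qquad\|M_j\|\le4 .
\]
For $i\ge j$ put $U_i=\sum_{l<n}k_i^{*l}$ and $M_{i+1}=M_i*k_i^{*n}$. Then $\|U_i\|\le2$ and $\delta_0=U_i*B_i+k_i^{*n}$. Since $\|M_i\|\to0$, telescoping gives
\begin{equation}\label{bez}
\delta_0=U*B_j+\sum_{i\ge j}M_i*U_i*B_i
\end{equation}
in total variation. With $C_1=1+\ell+n\ell/(1-\theta)$, we have $\supp(M_i*U_i)\subset[\theta^j,C_1\theta^j-\ell\theta^i]$. By \eqref{kn}, the functions $\varphi_i=\check M_i*\check U_i*\psi$ satisfy
\[
e^{C_2i^2}\|\varphi_i\|_{H^i}\le8\cdot2^{j-i}\,e^{C_2j^2}\|\psi\|_{H^j}.
\]
By \eqref{bez},
\[
\langle f,\psi\rangle=\langle B_j*f,\check U*\psi\rangle+\sum_{i\ge j}\langle B_i*f,\varphi_i\rangle .
\]
Apply \eqref{Bi} to each term and sum. All the times involved exceed $\alpha-C_1\theta^j$. They are less than $\alpha'-\theta^j\min J$ in the first term, and less than $\alpha'-\theta^j$ in the others. The result follows with $c_1=\min\{1,\min J\}$.
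\end{proof}

\begin{proof}[Proof of Proposition \ref{pred}]
We argue by duality. Let $F$ be smooth and compactly supported in the interior of $J^\eta\times(t_0+\delta',t_0+2\delta')$. In each case below we choose a differential operator $P$ whose characteristic speeds are at most some $V\ge1$, and we take $\delta'=\delta/(4V)$.

Let $v$ be the smooth solution of $P^*v=F$ which vanishes for $t\ge t_0+2\delta'$. For $t\ge t_0-\delta'$, finite propagation speed keeps its support inside $J^{\eta+\delta}$, so the coefficients outside that interval play no role. Let $\zeta(t)$ be a cutoff at scale $\delta'$, equal to $0$ for $t\le t_0-\delta'$ and to $1$ for $t\ge t_0$. Since $\zeta F=F$,
\begin{equation}\label{dual}
\langle z,F\rangle=\langle Pz,\zeta v\rangle-\langle z,[P^*,\zeta]v\rangle .
\end{equation}
The commutator term involves $z$ only on $J^{\eta+\delta}\times(t_0-\delta',t_0)$. Norms of $v$ below are taken over $t>t_0-\delta'$.

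\smallskip
\emph{Case 1: (H2) and $\phi'<1$.} Take $P=Y_NP_N$, where $N$ is the value of $N(\sigma)$ on $J$. Then $Pz=0$ by \eqref{ladder}. The speeds $1/(\phi^j)'$, $0\le j\le N$, are distinct. So $P^*$ is strictly hyperbolic of order $N+1$, with smooth coefficients independent of $t$. For such an operator the Cauchy problem is well posed, with finite propagation speed, and $\|v\|_{H^N}\le C\|F\|_{L^2}$ on time intervals of bounded length \cite[Section 23.2]{H}. Hence $\|[P^*,\zeta]v\|_{L^2}\le C\delta^{-N-1}\|F\|_{L^2}$, and \eqref{dual} gives the result.

\smallskip
\emph{Case 2: (H2) and $\phi'=1$.} Take the same $P$. Now $P^*v=F$ is an ordinary differential equation of order $N+1$ along each line $t+\sigma=\text{const}$. So $\|Y_0^lv\|_{L^2}\le C\|F\|_{L^2}$ for $l\le N$. These are the only derivatives of $v$ in the commutator, and we conclude as in Case 1.

\smallskip
\emph{Case 3: (H3).} Let $C_1,c_1,j_0$ be given by Proposition \ref{trace}. Fix an integer $j_1\ge1$ with $(\ell+1)\theta^{j_1}<c_1$. Let $j$ be the least integer with $2C_1\theta^j\le\delta$; then $j\ge j_0$ if $\eta_0$ is small. Take
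\[
n=j+j_1,\qquad P=P_n,\qquad V=\theta^{-n}.
\]
Thus $n$ is comparable to $|\log\delta|$, and $\delta'=\theta^n\delta/4\ge\delta^C$.

We need an energy estimate with explicit dependence on $n$. The operators $\Pi_k=\prod_{l<n,\,l\ne k}Y_l$, $0\le k<n$, span the homogeneous constant-coefficient operators of order $n-1$. The nodes $\theta^{-l}$ are at most $\theta^{-n}$, and their mutual distances are at least $\theta^{-1}-1$. By Lagrange interpolation, every partial derivative of order $n-1$ is therefore a combination of the $\Pi_k$ with coefficients bounded by $e^{Cn^2}$. By \eqref{coef},
\[
Y_k(\Pi_kv)=(-1)^n\Theta_nF-Q_nv .
\]
Integrate these transport equations backward in time, and recover the derivatives of lower order by integration in $t$. The quantity $E(t)=\sum_{k+l<n}\|\partial_t^k\partial_\sigma^lv(\cdot,t)\|_{L^2}$ then satisfies
\[
E(t)\le e^{Cn^2}\int_t^{t_0+2\delta'}\big(\|F(\cdot,t')\|_{L^2}+E(t')\big)\,dt' .
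\]
The derivatives of $\zeta$ of order at most $n$ are bounded by $e^{Cn^2}$. Gronwall's lemma now gives
\begin{equation}\label{energy}
\|\zeta v\|_{H^{n-1}}+\|[P^*,\zeta]v\|_{L^2}\le\exp\exp(Cn^2)\,\|F\|_{L^2}.
\end{equation}

It remains to estimate the first term on the right of \eqref{dual}. We have $Pz(\sigma,t)=z(\theta^n\sigma,t)$, so \eqref{flat} gives
\[
\langle Pz,\zeta v\rangle=\int\langle f,\psi_\sigma\rangle\,d\sigma,\qquad\psi_\sigma(r)=\int(\zeta v)(\sigma,r-\theta^n\sigma+\xi)\,D_{\theta^n\sigma}(d\xi).
\]
The test function $\psi_\sigma$ is supported in
\[
[t_0-\delta',\ t_0+2\delta'+\ell\theta^n]\subset(t_0-\delta/2,\ t_0+c_1\theta^j),
\]
and $\|\psi_\sigma\|_{H^j}\le C\|(\zeta v)(\sigma,\cdot)\|_{H^j}$, where $j\le n-1$. Apply Proposition \ref{trace} with $\alpha=t_0-\delta/2$ and $\alpha'=t_0+c_1\theta^j$, and integrate in $\sigma$. We obtain
\[
|\langle Pz,\zeta v\rangle|\le e^{Cn^2}\|\zeta v\|_{H^{n-1}}\,\|z\|_{L^2(J\times(t_0-\delta,t_0))}.
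\]
Together with \eqref{dual} and \eqref{energy}, this proves the proposition.
\end{proof}

\section*{Conclusion}

For equal mitosis on a bounded size range, under the hypotheses of Theorem \ref{T1} or \ref{T2}, any window of positions and sizes controls the population to zero. The minimal time does not depend on the habitat, the diffusion or $\omega$. For the power laws (H3) it equals $\max\{S_1^*,S_2^*\}$. For random smaller offspring and a sterile window it equals $S_1^*+S_2^*$, provided the kernel is bounded below for the largest parents and the smallest offspring.

The controls and states here may change sign. We have not treated positivity constraints, the critical time $T=T_{\min}$, unequal or random division with a fertile window, or rates depending on age or position.

\end{document}
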